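# Optimal Localization of the Difference Between Two Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what can be learned about the difference $\Delta=\Omega-\widetilde\Omega$ between the Bernoulli probability matrices of two networks on the same nodes. In the Degree-Corrected Mixed-Membership (DCMM) model, the Interlacing Balance Measure (IBM) test detects $\Delta$ once $\|\Delta\|\gg\tau$, where $\tau^2\asymp\|\Omega\|+\|\widetilde\Omega\|$. Under severe degree heterogeneity, $\tau$ is far below the spectral norm of the noise, and $\Delta$ may be impossible to estimate even at the largest possible signal strength. We show that it can still be localized. We propose Nested Cyclic PCA (NCP), a polynomial-time method. Given a bound $r$ on the rank of $\Delta$, it returns a subspace of dimension at most $r$ such that the compression of $\Delta$ to the orthogonal complement has norm $O_P(\tau)$. The bound has no logarithmic factor and is optimal for every degree sequence.

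Consequently, above the IBM threshold we find a unit vector $\hat x$ with $\|\Delta\hat x\|\ge(\sqrt3/2-o_P(1))\|\Delta\|$, and no method can improve the constant $\sqrt3/2$. For a rank-one difference, the minimax squared angular error is $\tau/\|\Delta\|$, the square root of the rate for homogeneous degrees. For a rank-one difference between directed networks, at least one of the two singular vectors can be recovered, but not always both.

## 1 Introduction

Suppose a test has declared that two networks are different. We would like to say how they differ. Let $A$ and $\widetilde A$ be the adjacency matrices of two independent undirected networks on $n$ nodes. Their diagonals are zero, and their upper triangular entries are independent Bernoulli variables with means $\Omega_{ij}$ and $\widetilde\Omega_{ij}$. In the DCMM model,
$$
\Omega=\Theta\Pi P\Pi'\Theta,\qquad \widetilde\Omega=\widetilde\Theta\widetilde\Pi\widetilde P\widetilde\Pi'\widetilde\Theta . \tag{1.1}
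$$
Here $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_n)$ holds the degree parameters, the rows $\pi_i'$ of $\Pi$ are probability vectors on $K$ communities, and $P$ is symmetric and nonnegative with unit diagonal. The second network is described likewise. Write
$$
A^*=A-\widetilde A,\quad \Delta=\Omega-\widetilde\Omega,\quad \delta_1=\|\Delta\|,\quad \lambda_1=\|\Omega\|,\quad\tilde\lambda_1=\|\widetilde\Omega\|.
$$

Jin, Ke, Luo and Ma (2024), hereafter JKLM, introduced the IBM test, a signed count of quadrilaterals in $A^*$. It has full asymptotic power when $\delta_1^2/(\lambda_1+\tilde\lambda_1)\to\infty$, and they show that this condition is minimax optimal. The maximum degree does not appear in the condition. It does appear in the noise, because $\|A^*\|^2$ is at least the largest degree of the signed graph $A^*$. The test can therefore succeed when the signal is much smaller than the noise in spectral norm.

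This raises a question: *whenever IBM detects a difference, can the difference be found?* We will see that $\Delta$ cannot be estimated in general, and neither can its column space. The following target can be reached. Let $\mathsf P_V$ be the orthogonal projection onto a subspace $V$, and let $\mathsf P_V^\perp=I-\mathsf P_V$.

**Definition 1.1.** The *residual* of $V\subset\mathbb R^n$ is $\mathrm{Res}(V)=\|\mathsf P_V^\perp\Delta\mathsf P_V^\perp\|$.

If $x_1,\dots,x_r$ is a basis of $V$, then $\mathrm{Res}(V)\le\epsilon$ exactly when, for some vectors $w_1,\dots,w_r$,
$$
\Big\|\Delta-\sum_{k=1}^r(x_kw_k'+w_kx_k')\Big\|\le\epsilon .
$$
So a subspace with a small residual supplies one factor of each term of the change. By *localization* we mean finding such a subspace.

### 1.1 Literature review and our contributions

Work on network comparison has concentrated on testing. Besides JKLM, see Ghoshdastidar et al. (2020) for general inhomogeneous graphs and Brahma et al. (2026) for equality of eigenspaces. JKLM close by asking how to find the nodes that differ most. Remark 4 below applies our result to their least favorable configuration.

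The usual route to estimation is the Davis–Kahan theorem, which here needs $\delta_1^2$ to exceed the maximum degree. When all degrees are comparable, this route gives optimal rates after regularization (Le et al., 2017). Under severe heterogeneity, Ke and Wang (2022) estimate the memberships of one network at the optimal $\ell^1$ rate up to a logarithm. Their signal condition involves the average degree and $\log n$, and does not reach the IBM threshold for general degrees.

Deleting or imputing the diagonal of a Gram matrix removes the bias caused by unequal variances (Cai et al., 2021; Zhang et al., 2022). In very unbalanced bipartite models, the small side can then be recovered when the large side cannot (Florescu and Perkins, 2016). Our lower bounds use this phenomenon. Our upper bound must handle any number of degree scales at once.

Non-symmetric matrices offer another route, since the spectral radius of the noise can be much smaller than its norm. The idea appears in Chen et al. (2021), Bordenave et al. (2023), Stephan and Massoulié (2022) and Bao et al. (2025), and we borrow it. Their theorems restrict the heterogeneity through incoherence conditions or bounds on the variance profile.

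To avoid such restrictions we use second moments of the characteristic polynomial, following Bordenave et al. (2022). See Hachem and Louvaris (2025) and Han and Song (2026) for variance profiles. We extend the calculation to the adjugate matrix, which controls eigenvectors.

We know of no earlier estimator whose error is governed by $\lambda_1+\tilde\lambda_1$ for arbitrary degree sequences. Our contributions are the following.

*(1). Localization at the testing threshold.* NCP has residual $O_P((\lambda_1+\tilde\lambda_1)^{1/2})$. It needs no eigengap and no lower bound on individual degrees, and $\lambda_1$ may diverge arbitrarily slowly.

*(2). Sharp limits.* This rate is optimal for every degree sequence. We also find the best fraction of $\delta_1$ that an estimated direction can be guaranteed to expose, and the minimax rate for a rank-one difference.

*(3). Directed networks.* The same method applies, and it bounds the product of the errors on the citer side and the citee side.

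### 1.2 The NCP estimator

The inputs are $A$, $\widetilde A$ and an upper bound $r$ on the rank of $\Delta$. Vectors indexed by a subset of the nodes are padded with zeros.

**Step 0 (splitting).** Draw independent fair bits $\chi_{ij}=\chi_{ji}\in\{0,1\}$. Independently, put each node in one of three groups $\mathcal G_1,\mathcal G_2,\mathcal G_3$ and give it a color $g(i)\in\mathbb Z_3$, all uniformly at random. Run Steps 1–2 for each $h\in\{1,2,3\}$.

**Step 1 (levels).** Let $\mathcal N$ be the set of nodes outside $\mathcal G_h$, and let
$$
d_i=\sum_{j\in\mathcal G_h}\chi_{ij}(A_{ij}+\widetilde A_{ij}).
$$
The *level* of $i\in\mathcal N$ is the least integer $a\ge0$ with $d_i\le2^a$. Let $\mathcal L_a$ be the set of nodes in $\mathcal N$ of level at most $a$.

**Step 2 (cyclic eigenvectors).** For each occupied level $a$, form the non-symmetric matrix
$$
Y_a=\big(6\chi_{ij}A^*_{ij}\,1\{g(j)=g(i)+1\}\big)_{i,j\in\mathcal L_a}.
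$$
Let $\mathcal Y_a$ be its real invariant subspace for the eigenvalues whose modulus strictly exceeds the $(3r+1)$-th largest modulus. If $|\mathcal L_a|\le3r$, take the whole space. Restrict each vector of $\mathcal Y_a$ to the nodes of level exactly $a$, and cut the result into its parts on the two groups in $\mathcal N$. Let $V_h$ be the span of these parts over all levels.

**Step 3 (reduction).** Let the columns of $Q$ be an orthonormal basis of $V_0=V_1+V_2+V_3$. Put $X_{ij}=2(1-\chi_{ij})A^*_{ij}$ and
$$
G=Q'\big(X^2-\mathrm{diag}(X^2)\big)Q .
$$
Let $e_1,\dots,e_r$ be unit eigenvectors for the $r$ largest eigenvalues of $G$. Output $\widehat V=\mathrm{span}(Qe_1,\dots,Qe_r)$ and $\hat x=Qe_1$. If $\dim V_0<r$, use all the eigenvectors. If $V_0=\{0\}$, let $\hat x$ be any unit vector.

The cost is $O(\log n)$ eigendecompositions, and $r$ is the only tuning parameter.

**Remark 1.** The variance of IBM does not involve the maximum degree because a cycle never revisits a node. Every term of the characteristic polynomial of $Y_a$ is a product of vertex-disjoint cycles, so the eigenvalues of $Y_a$ have the same advantage.

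**Remark 2.** The noise in an eigenvector still grows with the largest degree in the matrix. Step 2 therefore estimates the coordinates of a node using only nodes of no higher level. This reveals only part of each row of $\Delta$. But every entry of $\Delta$ is seen from its endpoint of higher level, which is enough to control the residual.

### 1.3 Content

Section 2 states the upper and lower bounds for undirected networks and then treats directed networks. Section 3 is a discussion. The proofs are in the appendices.

## 2 Main results

### 2.1 Regularity conditions

Only $\Delta$ needs to have low rank. We assume that, for a fixed $r$ and a positive vector $\phi\in\mathbb R^n$,
$$
\mathrm{rank}(\Delta)\le r,\qquad \Omega_{ij}+\widetilde\Omega_{ij}\le\phi_i\phi_j\ \ \text{for all }i,j,\qquad \phi_{\max}\to0,\qquad \tau:=\|\phi\|\to\infty. \tag{2.1}
$$
We also assume that, for a fixed $c_0>0$,
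$$
\sum_j(\Omega_{ij}+\widetilde\Omega_{ij})\ge c_0\phi_i\|\phi\|_1\quad\text{for all }i. \tag{2.2}
$$
The vector $\phi$ is unknown. Stochastic orders hold along every parameter sequence that satisfies the conditions. In the upper bounds, the constants $c,C$ depend only on $r$ and $c_0$.

**Lemma 2.1.** *In model (1.1), suppose that $K,\widetilde K$ are fixed, $P,\widetilde P$ have bounded entries, $\theta_{\max}+\tilde\theta_{\max}\to0$ and $\|\theta\|+\|\tilde\theta\|\to\infty$.*

*(1). Condition (2.1) holds with $r=K+\widetilde K$ and $\phi$ a constant multiple of $\theta+\tilde\theta$. Moreover, $\tau^2\asymp\lambda_1+\tilde\lambda_1$.*

*(2). Suppose also that $\|\theta\|_1\asymp\|\tilde\theta\|_1$, that $\min_k(P\Pi'\theta)_k\ge c\|\theta\|_1$, and that the same holds for the second network. Then (2.2) holds.*

Thus the IBM condition reads $\delta_1/\tau\to\infty$. The lower bound on $P\Pi'\theta$ holds if the entries of $P$ are bounded away from zero. It also holds if the communities have comparable total degree, as assumed by Ke and Wang (2022).

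**Remark 3.** JKLM do not need (2.2). We use it only to order the nodes by degree. If $\phi$ is known, replace $d_i$ by $\phi_i\|\phi\|_1$ in Step 1. Lemma C.1 is then immediate, and the upper bounds of Section 2.2 hold under (2.1) alone.

### 2.2 The error of NCP for DCMM models

**Theorem 2.1** (*Localization*). *Under (2.1)–(2.2), the NCP output satisfies $\dim\widehat V\le r$ and*
$$
\mathrm{Res}(\widehat V)=O_P(\tau),\qquad \|\Delta\hat x\|\ge\|\Delta\mathsf P_{\widehat V}\|-O_P(\tau).
$$

So the part of $\Delta$ that $\widehat V$ leaves unexplained is no larger in order than the IBM detection threshold.

For a unit vector $x$, the vector $\Delta x$ is, up to the diagonal term, the change in the expected $x$-weighted degrees. Its norm measures how much of the difference is exposed by $x$, and the best possible value is $\delta_1$.

**Corollary 2.1.** *Under (2.1)–(2.2), the following hold.*

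*(1). $\|\Delta\hat x\|\ge\frac{\sqrt3}{2}\delta_1-O_P(\tau)$.*

*(2). If $\Delta$ is positive or negative semidefinite, then $\|\Delta\hat x\|\ge\delta_1-O_P(\tau)$. Each unit eigenvector $\xi$ of $\Delta$ with eigenvalue $\delta\neq0$ then satisfies $\|\mathsf P_{\widehat V}^\perp\xi\|^2=O_P(\tau/|\delta|)$.*

*(3). If $\Delta=\pm\delta_1\xi\xi'$ for a unit vector $\xi$, then $\sin^2\angle(\hat x,\xi)=O_P(\tau/\delta_1)$.*

**Remark 4.** In the least favorable configuration of JKLM, one community splits in two according to signs $\sigma_i$. Then $\Delta$ has rank one, and $\xi_i\propto\theta_i\pi_i(K)\sigma_i$. By part (3), the signs of $\hat x$ recover the split up to a global sign, and the misclassified nodes have total weight $\sum\xi_i^2=O_P(\tau/\delta_1)$. The split is therefore recovered whenever IBM's condition holds.

**Remark 5.** We may take $\widetilde\Omega=0$. For a single DCMM network with positive definite $P$ that satisfies (2.1)–(2.2), part (2) gives consistent estimation of the column space of $\Omega$ once $\lambda_K^2/\lambda_1\to\infty$. Here $\lambda_K$ is the smallest nonzero eigenvalue of $\Omega$.

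### 2.3 The minimax lower bounds for DCMM

In this subsection $\Omega=\theta\theta'$, and $\widetilde\Omega$ depends on independent uniform signs $\sigma_i$. Probabilities include the randomness of $\sigma$, so the results bound the worst-case error from below. Estimators may know every parameter except $\sigma$.

In each construction, $\widetilde\Omega$ is a DCMM with at most three communities and $|\Delta_{ij}|\le\Omega_{ij}/2$. Hence (2.1)–(2.2) hold with $\phi=2\theta$.

**Theorem 2.2** (*Lower bound for every degree sequence*). *Let $\theta$ be any positive vector with $\theta_{\max}\to0$ and $\|\theta\|\to\infty$, and let*
$$
\widetilde\Omega=\theta\theta'+(3\|\theta\|)^{-1}(\theta\circ\sigma)(\theta\circ\sigma)'.
$$
*Any estimated subspace $V$ of dimension at most $k=o(\|\theta\|^2/\theta_{\max}^2)$ satisfies*
$$
\mathrm{Res}(V)=(1-o_P(1))\,\delta_1,\qquad \delta_1=\tau/6 .
$$

The remaining lower bounds use two degree scales. There are $n_1$ hubs with $\theta_i=\beta/\sqrt{n_1}$ and $n_2$ ordinary nodes with $\theta_j=\beta/\sqrt{n_2}$, so $\tau\asymp\beta$. Let $u$ equal $n_1^{-1/2}$ on the hubs, and let $v$ equal $\sigma_jn_2^{-1/2}$ on the ordinary nodes. Both vanish elsewhere. Assume
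$$
\beta\to\infty,\qquad \beta^2/n_1\to0,\qquad \beta\le b\le\beta^2/2,\qquad \eta:=(b/\beta)^2\sqrt{n_1/n_2}\to0. \tag{2.3}
$$

**Theorem 2.3** (*Limits of estimation*). *Assume (2.3).*

*(1). If $\widetilde\Omega=\Omega+b(uv'+vu')$, then every estimator $\widehat\Delta$ has $\|\widehat\Delta-\Delta\|\ge(1-o_P(1))\delta_1$.*

*(2). If $\widetilde\Omega=\Omega+b(uv'+vu'+uu'/\sqrt2)$, then every estimated unit vector $x$ has $\|\Delta x\|\le(\sqrt3/2+o_P(1))\delta_1$.*

*(3). Let $\widetilde\Omega=\Omega+yy'$ with $y=\sqrt b\,u+\sqrt{c_1\beta}\,v$, for a small absolute constant $c_1>0$. For large $n$, every estimated unit vector $x$ has $\sin^2\angle(x,y)\ge c\tau/\delta_1$ with probability at least $1/7$.*

In all three cases $\delta_1\asymp b$, so $\delta_1$ may have any order from $\tau$ up to its largest possible order $\tau^2$. For example, take $\beta=n^{1/10}$, $n_1\asymp n^{1/2}$ and $b=\beta^2/2$. Every expected degree is then at least of order $n^{1/5}$, and $\delta_1^2/(\lambda_1+\tilde\lambda_1)\asymp n^{1/5}$. Yet in case (1), no estimator of $\Delta$ does better than the zero matrix.

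With comparable degrees, the Davis–Kahan rate for $\sin^2\angle$ is $\tau^2/\delta_1^2$. Part (3) shows that the slower rate in Corollary 2.1 is a real effect of heterogeneity.

These results give a phase transition for localization, at the same place as the one for testing.

*Possibility.* If $\delta_1^2/(\lambda_1+\tilde\lambda_1)\to\infty$, then $\mathrm{Res}(\widehat V)=o_P(\delta_1)$, and $\hat x$ exposes the optimal guaranteed fraction $\sqrt3/2$ of $\delta_1$.

*Impossibility.* For every degree sequence, there are pairs with $\delta_1^2/(\lambda_1+\tilde\lambda_1)\asymp1$ for which every estimated subspace of bounded dimension has residual $(1-o_P(1))\delta_1$.

### 2.4 Localization for directed-DCMM

Now let all off-diagonal entries of $A$ and $\widetilde A$ be independent. Rows correspond to citers and columns to citees. Assume that $\mathrm{rank}(\Delta)\le r$ and that, for positive vectors $\phi$ and $\psi$,
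$$
\Omega_{ij}+\widetilde\Omega_{ij}\le\phi_i\psi_j,\qquad\phi_{\max}+\psi_{\max}\to0,\qquad\tau^2:=\|\phi\|^2+\|\psi\|^2\to\infty. \tag{2.4}
$$
With $D=\|\phi\|_1+\|\psi\|_1$, assume also that for all $i$ and $j$,
$$
\sum_k(\Omega_{ik}+\widetilde\Omega_{ik})\ge c_0\phi_iD,\qquad\sum_k(\Omega_{kj}+\widetilde\Omega_{kj})\ge c_0\psi_jD. \tag{2.5}
$$
Under the directed-DCMM conditions of JKLM, (2.4) holds with $\tau^2\asymp\lambda_1+\tilde\lambda_1$.

We run NCP on the undirected bipartite networks that have a citer copy and a citee copy of each node. Both copies receive the same group and color. Step 2 uses $2r$ in place of $r$, and also cuts each vector into its citer and citee parts. Step 3 is run on each side separately.

This gives subspaces $\widehat V_{\rm row},\widehat V_{\rm col}\subset\mathbb R^n$ of dimension at most $r$, with leading vectors $\hat u$ and $\hat v$. The *selected side* is the one with the larger value of $\max\{\lambda_{\max}(G),0\}$, read as zero if that side's part of $V_0$ is trivial.

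**Theorem 2.4** (*Localization for directed networks*). *Under (2.4)–(2.5),*
$$
\|\mathsf P^\perp_{\widehat V_{\rm row}}\Delta\,\mathsf P^\perp_{\widehat V_{\rm col}}\|=O_P(\tau).
$$
*If $r=1$ and $\Delta=\delta_1u_0v_0'$ for unit vectors $u_0,v_0$, then*
$$
\sin\angle(\hat u,u_0)\cdot\sin\angle(\hat v,v_0)=O_P(\tau/\delta_1),
$$
*and the squared sine on the selected side is $O_P(\tau/\delta_1)$.*

The other side may be unrecoverable. For the directed pair $\Omega=\theta\theta'$ and $\widetilde\Omega=\Omega+b\,uv'$ under (2.3), the proof of (D.1) applies unchanged. It shows that every estimated unit vector is asymptotically orthogonal to $v$.

## 3 Discussion

Under severe degree heterogeneity, estimating the difference between two networks is harder than detecting it, while localizing it is not. The level $(\lambda_1+\tilde\lambda_1)^{1/2}$ that governs IBM is also the optimal residual.

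Several questions remain. The rank $r$ is fixed, and our constants depend on it. The random splits cost constant factors, so we do not identify a sharp constant in the threshold. We do not know whether (2.2) can be dropped when $\phi$ is unknown. Finally, our results are asymptotic, and we have not studied NCP numerically.

## A Proof of Lemma 2.1 and Corollary 2.1

*Lemma 2.1.* Bounded entries of $P$ and $\widetilde P$ give (2.1), and (2.1) gives $\lambda_1+\tilde\lambda_1\le2\tau^2$. Since $\Omega_{ij}\ge\theta_i\theta_j\pi_i'\pi_j$,
$$
\theta'\Omega\theta\ge\Big\|\sum_i\theta_i^2\pi_i\Big\|^2\ge\|\theta\|^4/K .
$$
Hence $\lambda_1\ge\|\theta\|^2/K$, and likewise for $\tilde\lambda_1$. For (2.2), note that the $i$-th row sum of $\Omega$ is $\theta_i\pi_i'P\Pi'\theta$. ∎

*Corollary 2.1.* Write $\mathsf P=\mathsf P_{\widehat V}$. Decompose a unit vector as $y=p+q$ with $p\in\widehat V$ and $q\perp\widehat V$, and put $s=\|p\|^2$. Then
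$$
|y'\Delta y|=|(\Delta p)'(p+2q)+q'\Delta q|\le\|\Delta\mathsf P\|\sqrt{s(4-3s)}+\mathrm{Res}(\widehat V).
$$
Since $s(4-3s)\le4/3$, part (1) follows from Theorem 2.1.

For part (2), we may assume $\Delta=LL'$. Then
$$
\delta_1\le\|L'\mathsf PL\|+\|L'\mathsf P^\perp L\|\le\|\Delta\mathsf P\|+\mathrm{Res}(\widehat V).
$$
Also $\Delta\succeq\delta\,\xi\xi'$, so $\delta\|\mathsf P^\perp\xi\|^2\le\mathrm{Res}(\widehat V)$.

Part (3) follows from part (2), because $\|\Delta\hat x\|=\delta_1|\cos\angle|$ and $\sin^2\angle\le2(1-|\cos\angle|)$. ∎

## B A resolvent bound

For a matrix $L$ with rows $L_i$, put $\|L\|_\phi^2=\sum_i\phi_i\|L_i\|^2$.

**Lemma B.1.** *Let $W$ be a real square matrix with independent centered entries. Suppose $\mathbb EW_{ij}^2\le\phi_i\phi_j$, $\|\phi\|\le\tau$ and $\rho\ge2\tau$. Put*
$$
f(w)=\det(I-wW),\qquad H(w)=\mathrm{adj}(I-wW)-f(w)I,
$$
*so that $(I-wW)^{-1}=I+H(w)/f(w)$ whenever $f(w)\ne0$.*

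*(1). Let $f_a$ be defined like $f$ from the principal submatrices on a fixed increasing family of index sets. Then*
$$
\mathbb E\max_a\sup_{|w|\le1/\rho}|f_a(w)-1|^2\le16\tau^2/\rho^2 .
$$

*(2). For fixed real matrices $L_1$ and $L_2$,*
$$
\mathbb E\sup_{|w|\le1/\rho}\|L_1'H(w)L_2\|_F^2\le32\rho^{-2}\|L_1\|_\phi^2\|L_2\|_\phi^2 .
$$

*Proof.* Index a product of distinct entries of $W$ by its set of directed edges. Products with different edge sets are orthogonal.

The coefficient of $w^k$ in $f$ is a signed sum over collections of vertex-disjoint cycles with $k$ edges in total. These are the permutations of $k$-element sets, so the second moment of the coefficient is at most
$$
k!\sum_{|S|=k}\prod_{i\in S}\phi_i^2\le\tau^{2k}. \tag{B.1}
$$
The coefficient of $w^k$ in $f_a$ is a martingale in $a$. By the inequalities of Doob and Minkowski, the $L^2$ norm in part (1) is at most $\sum_{k\ge1}2(\tau/\rho)^k\le4\tau/\rho$.

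The cofactor expansion gives
$$
H_{ij}(w)=\sum_p w^{|p|}W_p\,f_{-p}(w).
$$
Here $p$ runs over simple directed paths from $i$ to $j$ if $i\ne j$, and over simple cycles through $i$ if $i=j$. The number of edges of $p$ is $|p|$, the product of its entries is $W_p$, and $f_{-p}$ is the determinant with the vertices of $p$ deleted.

Write $H(w)=\sum_{k\ge1}H_kw^k$. The paths or cycles with $\ell$ edges have total second moment at most $\phi_i\phi_j\tau^{2(\ell-1)}$. Together with (B.1), this gives
$$
\mathbb E(H_k)_{ij}^2\le k\,\phi_i\phi_j\,\tau^{2(k-1)} .
$$
For $i\neq j$, the edge set of a term determines $(i,j)$ through its in-degrees and out-degrees. So each off-diagonal entry of $H_k$ is orthogonal to every other entry. Applying Minkowski's inequality to the diagonal entries, we get for real vectors $x,y$
$$
\mathbb E(x'H_ky)^2\le k\tau^{2(k-1)}\Big[\|x\|_\phi^2\|y\|_\phi^2+\Big(\sum_i\phi_i|x_iy_i|\Big)^2\Big]\le2k\tau^{2(k-1)}\|x\|_\phi^2\|y\|_\phi^2 .
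$$
Sum over the columns of $L_1$ and $L_2$, and apply Minkowski's inequality in $k$. Part (2) follows from $\sum_k\sqrt{2k}\,\tau^{k-1}\rho^{-k}\le4\sqrt2/\rho$. ∎

## C Proof of Theorem 2.1

Put $D=\|\phi\|_1$. Then $D\ge\tau^2/\phi_{\max}\to\infty$. In Sections C.1–C.3 we fix $h$, and sums over $a$ run over the occupied levels. Let $\mathsf E_a$ be the coordinate projection onto the nodes of level $a$. Let $\Delta_a$ and $\Delta_{\mathcal N}$ be the principal submatrices of $\Delta$ on $\mathcal L_a$ and $\mathcal N$.

### C.1 The levels

Put $m_a=\max_{j\in\mathcal L_a}\phi_j$ and $\mathcal B=\{j:d_j\le c_0\phi_jD/24\}$.

**Lemma C.1.** *We have*
$$
\sum_j\phi_jd_j=O_P(\tau^2D),\qquad\sum_{j\in\mathcal B}\phi_j^3=O_P(\tau^2/D),\qquad\sum_am_a=o_P(1).
$$

*Proof.* Without conditioning on the groups, $d_j$ is a sum of independent variables in $[0,2]$. Its mean is $\mu_j=\frac16\sum_{k\ne j}(\Omega_{jk}+\widetilde\Omega_{jk})$. For large $n$,
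$$
c_0\phi_jD/12\le\mu_j\le\phi_jD/6 .
$$
The first claim follows from Markov's inequality. Chernoff's bound gives $\mathbb P(j\in\mathcal B)\le e^{-c\phi_jD}$. The second claim follows because $te^{-ctD}\le C/D$ for $t\ge0$.

At most $D^2$ nodes have $\phi_jD\ge1$. By a union bound, with probability $1-o(1)$ no node of $\mathcal B$ has $\phi_jD\ge C\log D$. On that event,
$$
m_a\le C(2^a+\log D)/D\quad\text{for all }a .
$$
Next, $\mathbb Ee^{d_j}\le e^{4\mu_j}$, so $\sum_j\mathbb E(e^{d_j}-1)\le D^2e^{\phi_{\max}D}$. Hence $\max_jd_j\le\phi_{\max}D+3\log D$ with probability $1-o(1)$. Summing the bound on $m_a$ over the resulting range of levels gives $\sum_am_a\le C(\phi_{\max}+D^{-1}\log^2D)$. ∎

### C.2 The weak eigenvalues

The next lemma is a version of the "be the leader" argument of Kalai and Vempala (2005).

**Lemma C.2.** *Fix $\kappa>0$. Let $\Delta_a^-$ be the part of the spectral decomposition of $\Delta_a$ with eigenvalues of modulus at most $\kappa$. Then $\sum_a\|\mathsf E_a\Delta_a^-\|_F^2\le r\kappa^2$.*

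*Proof.* Let $s_k(L)$ denote the singular values of $L$, and define
$$
\Phi(L)=\min_{L_0}\big\{\|L-L_0\|_F^2+\kappa^2\,\mathrm{rank}(L_0)\big\}=\sum_k\min\{s_k(L)^2,\kappa^2\}.
$$
For $L=\Delta_a$, the minimum is attained at $L_0=\Delta_a-\Delta_a^-$. The restriction of this matrix to $\mathcal L_{a-1}$ is a candidate for $\Delta_{a-1}$. Therefore
$$
\Phi(\Delta_{a-1})\le\Phi(\Delta_a)-\|\mathsf E_a\Delta_a^-\|_F^2 .
$$
Sum over $a$ and use $\Phi(\Delta_{\mathcal N})\le r\kappa^2$. ∎

### C.3 The cyclic eigenvectors

We show that
$$
\sum_a\|\mathsf P_{V_h}^\perp\mathsf E_a\Delta_a\|_F^2=O_P(\tau^2). \tag{C.1}
$$
Condition on the groups and on $(d_j)_{j\in\mathcal N}$. These are independent of the colors, and of the data and bits on pairs inside $\mathcal N$. Fix $M\ge9$ and put $\rho=M\tau$. This number is used only in the analysis.

*Decomposition.* Levels with $\Delta_a=0$ contribute nothing. For any other level, write $\Delta_a=U\Lambda U'$, where $U$ has $r_a\le r$ orthonormal columns and $\Lambda$ is diagonal and nonsingular. By (2.1), the rows of $U$ satisfy
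$$
\|U_j\Lambda\|\le\phi_j\tau. \tag{C.2}
$$
Let $U^{(g)}$ be $U$ with the rows of color other than $g$ set to zero. Let $S_3$ be the cyclic shift matrix with ones in positions $(g,g+1)$. Put
$$
\mathcal U=\sqrt3\,[U^{(0)},U^{(1)},U^{(2)}],\qquad B=S_3\otimes\Lambda,\qquad T=I_3\otimes\min\{1,|\Lambda|/\rho\}.
$$
The matrix $B$ is normal and commutes with $T$, and $\|\mathcal U\|\le\sqrt3$.

At most one of the entries $(i,j)$ and $(j,i)$ is retained in $Y_a$. So, given the colors,
$$
Y_a=\mathcal UB\mathcal U'+W_a,
$$
where the $W_a$ are nested principal submatrices of one matrix with independent centered entries of variance at most $18\phi_i\phi_j$. Lemma B.1 therefore applies with $\sqrt{18}\,\phi$ in place of $\phi$. Let $f_a$ and $H_a$ be as in that lemma for $W_a$.

*A good event.* Define
$$
\epsilon_a=\rho^{-1}\|B(\mathcal U'\mathcal U-I)\|_F+2\sup_{|w|\le1/\rho}\|\mathcal U'H_a(w)\mathcal U\|_F .
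$$
The matrix $\mathcal U'\mathcal U-I$ is block diagonal, with blocks $\sum_j(3\cdot1\{g(j)=g\}-1)U_j'U_j$. By independence of the colors and (C.2),
$$
\mathbb E\|B(\mathcal U'\mathcal U-I)\|_F^2=6\sum_j\|U_j\Lambda\|^2\|U_j\|^2\le6r\tau^2m_a^2 . \tag{C.3}
$$
Also $\|\mathcal U\|_\phi^2\le3rm_a$. With Lemma B.1(2), this gives $\mathbb E\epsilon_a^2\le Cm_a^2$. By Lemma C.1, $\sum_a\epsilon_a^2=o_P(1)$.

Together with Lemma B.1(1), this shows that the following event has probability at least $1-C/M^2-o(1)$:
$$
\max_a\sup_{|w|\le1/\rho}|f_a(w)-1|\le\frac12,\qquad\max_a\epsilon_a\le\frac1{16(r+1)} . \tag{C.4}
$$
We work on this event. On it, every eigenvalue of $W_a$ has modulus less than $\rho$.

*A contour.* Choose $\rho_a\in[\rho,2\rho]$ at distance at least $\rho/(2r+2)$ from every $|\Lambda_{kk}|$. For $|z|=\rho_a$, put $R=(z-W_a)^{-1}$. Evaluating $f_a$ and $H_a$ at $w=1/z$, we have
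$$
zR=I+H_a/f_a,\qquad z\,\mathcal U'R\,\mathcal U=I+\mathcal E,\qquad \mathcal E=(\mathcal U'\mathcal U-I)+\mathcal U'H_a\mathcal U/f_a .
$$
Thus $\|T\mathcal E\|_F\le\epsilon_a$ and $\|\mathcal E\|\le3$.

Put $F=(z-B)^{-1}B$. Then $F=TF_0=F_0T$, where the eigenvalues of the normal matrix $F_0$ have modulus $\max\{|\mu|,\rho\}/|z-\mu|$ for the eigenvalues $\mu$ of $B$. By the choice of $\rho_a$, $\|F_0\|\le8(r+1)$. Hence
$$
\|F\mathcal E\|_F\le8(r+1)\epsilon_a\le1/2,\qquad I-B\,\mathcal U'R\,\mathcal U=z^{-1}(z-B)(I-F\mathcal E).
$$
Let $J=(I-B\,\mathcal U'R\,\mathcal U)^{-1}-I$. Since $z(z-B)^{-1}=I+F$,
$$
J=F+F\mathcal E(I-F\mathcal E)^{-1}(I+F).
$$
It follows that
$$
\|J-F\|_F\le C\epsilon_a,\qquad J=TJ_0\ \text{ with }\ \|J_0\|\le C. \tag{C.5}
$$

*The outlying eigenvalues.* As in Tao (2013), we reduce to a small determinant:
$$
\det(z-Y_a)=\det(z-W_a)\,z^{-3r_a}\det(z-B)\det(I-F\mathcal E).
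$$
The right side does not vanish on the circle. Its last factor has winding number zero, because $\|F\mathcal E\|\le1/2$. By the argument principle, $Y_a$ has at most $3r$ eigenvalues outside the circle. So the spectral projection $\mathsf O$ of $Y_a$ for these eigenvalues is real and has its range in $\mathcal Y_a$.

*The outlying eigenvectors.* We have $(z-Y_a)^{-1}\mathcal U=R\,\mathcal U(I+J)$. Multiply by $z/(2\pi i)$ and integrate over the circle. This gives
$$
Y_a(I-\mathsf O)\,\mathcal U=W_a\mathcal U+\frac1{2\pi i}\oint(I+H_a/f_a)\,\mathcal UJ\,dz .
$$
Also $\frac1{2\pi i}\oint F\,dz=S_3\otimes\Lambda_{\rm in}$, where $\Lambda_{\rm in}$ keeps the entries of $\Lambda$ of modulus less than $\rho_a$. Since $Y_a-W_a=\mathcal UB\mathcal U'$, rearranging yields
$$
\mathcal UB=Y_a\mathsf O\,\mathcal U+\mathcal U(S_3\otimes\Lambda_{\rm in})-\mathcal UB(\mathcal U'\mathcal U-I)+\frac1{2\pi i}\oint\big[\mathcal U(J-F)+H_a\mathcal UJ/f_a\big]dz .
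$$
Multiply on the left by $\mathsf P_{V_h}^\perp\mathsf E_a$. The first term on the right vanishes, because $\mathsf E_a\mathcal Y_a\subset V_h$. On the left, we use $U\Lambda=\mathcal UB(\mathbf 1_3\otimes I)/\sqrt3$, where the last factor $(\mathbf 1_3\otimes I)/\sqrt3$ has norm one. With $\kappa=2\rho$ in the definition of $\Delta_a^-$, (C.5) gives
$$
\|\mathsf P_{V_h}^\perp\mathsf E_a\Delta_a\|_F\le\sqrt3\,\|\mathsf E_a\Delta_a^-\|_F+C\rho\epsilon_a+CZ_a, \tag{C.6}
$$
where $Z_a=\rho\sup_{|w|\le1/\rho}\|\mathsf E_aH_a(w)\,\mathcal UT\|_F$.

*Summation.* By Lemma C.2 and $\sum_a\epsilon_a^2=o_P(1)$, the squares of the first two terms of (C.6) sum to at most $C\rho^2$ with probability $1-o(1)$.

For the third term, a node $j\in\mathcal L_a\setminus\mathcal B$ has $\phi_j\le C2^a/D$. For $j\in\mathcal B$, (C.2) bounds the norm of row $j$ of $\mathcal UT$ by $\sqrt3\,\phi_j$. Since $\|\mathcal UT\|_F^2\le3r$,
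$$
\|\mathcal UT\|_\phi^2\le C2^a/D+3\sum_{j\in\mathcal B}\phi_j^3 .
$$
A node $i$ of level $a$ has $2^a\le2d_i+1$, and $\|\mathsf E_a\|_\phi^2$ is the sum of $\phi_i$ over such nodes. By Lemma B.1(2) and Lemma C.1, the conditional expectations satisfy
$$
\sum_a\mathbb EZ_a^2\le\frac CD\sum_i\phi_i(2d_i+1)+CD\sum_{j\in\mathcal B}\phi_j^3=O_P(\tau^2).
$$
The event (C.4) has probability at least $1-C/M^2-o(1)$, and $M$ can be taken arbitrarily large. This proves (C.1).

### C.4 The pooled subspace

The projection $\mathsf P_{V_h}$ commutes with every $\mathsf E_a$. Split the symmetric matrix $\mathsf P_{V_h}^\perp\Delta_{\mathcal N}\mathsf P_{V_h}^\perp$ into blocks by level, and keep the blocks on or below the diagonal. This gives
$$
\|\mathsf P_{V_h}^\perp\Delta_{\mathcal N}\mathsf P_{V_h}^\perp\|_F^2\le2\sum_a\|\mathsf P_{V_h}^\perp\mathsf E_a\Delta_a\|_F^2=O_P(\tau^2).
$$
Replacing $V_h$ by the larger space $V_0$ cannot increase the left side. The projection $\mathsf P_{V_0}$ commutes with the coordinate projections onto the groups, and every pair of groups lies in $\mathcal N$ for some $h$. Hence
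$$
\|\mathsf P_{V_0}^\perp\Delta\mathsf P_{V_0}^\perp\|_F=O_P(\tau). \tag{C.7}
$$

We also need
$$
\nu:=\|Q\|_\phi^2=o_P(1). \tag{C.8}
$$
The quantity $\nu$ does not depend on the choice of orthonormal basis. Each pair $(h,a)$ contributes at most $6r$ spanning vectors, supported on nodes with $\phi_j\le m_a$. Apply Gram–Schmidt to all of these in increasing order of $m_a$. Each resulting unit vector has squared $\phi$-norm at most its own $m_a$. So $\nu\le6r\sum_h\sum_am_a$, and Lemma C.1 gives (C.8).

### C.5 The reduction step

**Lemma C.3.** *Put $\hat s=\max\{\lambda_{\max}(G),0\}^{1/2}$. Then*
$$
\|\Delta(\mathsf P_{V_0}-\mathsf P_{\widehat V})\|=O_P(\tau),\qquad\|\Delta\hat x\|\ge\|\Delta\mathsf P_{V_0}\|-O_P(\tau),\qquad\hat s=\|\Delta\mathsf P_{V_0}\|+O_P(\tau).
$$

*Proof.* The claims are trivial if $V_0=\{0\}$, with $\hat s=0$. Otherwise, condition on the bits, the groups, the colors, and the data on pairs with $\chi_{ij}=1$. This fixes $Q$.

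Write $X=\bar\Delta+W$, where $\bar\Delta$ is the conditional mean. The symmetric matrix $W$ has independent centered upper triangular entries with variances at most $4\phi_i\phi_j$. So, for fixed $L_1$ and $L_2$,
$$
\mathbb E\|L_1'WL_2\|_F^2\le8\|L_1\|_\phi^2\|L_2\|_\phi^2. \tag{C.9}
$$

Put $\Xi=\bar\Delta-\Delta$. Its diagonal is that of $-\Delta$, and its other entries are $\Delta_{ij}$ times the random signs $1-2\chi_{ij}$. Latała (2005) shows that a matrix with independent centered entries $x_{ij}$ has expected spectral norm at most
$$
C\Big[\max_i\Big(\sum_j\mathbb Ex_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb Ex_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb Ex_{ij}^4\Big)^{1/4}\Big].
$$
Applying this unconditionally to the strict upper triangle of $\Xi$ gives $\|\Xi\|=O_P(\phi_{\max}\tau)$.

Let $N=\Xi+W$, so that $X=\Delta+N$. Let $\mathsf R$ be the projection onto the column space of $\Delta Q$, which has rank at most $r$. Put $S=Q'(\Delta+N\mathsf R)$. Then $\mathrm{rank}(S)\le r$, and
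$$
G-SS'=Q'\big(N^2-\mathrm{diag}(X^2)\big)Q-Q'N\mathsf RNQ .
$$
By (C.8), (C.9) and $\|\mathsf R\|_\phi^2\le r\phi_{\max}$, we have $\|Q'N\mathsf R\|=O_P(\tau)$. Next,
$$
N^2-\mathrm{diag}(X^2)=\big(W^2-\mathrm{diag}(W^2)\big)+\Xi W+W\Xi+\Xi^2-\mathrm{diag}(\bar\Delta^2)-2\,\mathrm{diag}(\bar\Delta W).
$$
We bound these terms in turn.

- The products $W_{ij}W_{jk}$ with $i<k$ are orthogonal. So $\mathbb E\|Q'(W^2-\mathrm{diag}(W^2))Q\|_F^2\le C\tau^2\nu^2$.
- By (C.9), $\mathbb E\|Q'W\Xi\|_F^2\le8\nu\phi_{\max}\tau^4$.
- We have $\|\Xi^2\|=O_P(\tau^2)$ and $\|\mathrm{diag}(\bar\Delta^2)\|\le4\phi_{\max}^2\tau^2$.
- Finally, $\mathbb E\|\mathrm{diag}(\bar\Delta W)\|_F^2\le16(\sum_i\phi_i^3)^2\le16\phi_{\max}^2\tau^4$.

Therefore
$$
t:=\max\big\{\|G-SS'\|^{1/2},\ \|Q'N\mathsf R\|\big\}=O_P(\tau).
$$
By Weyl's inequality, a unit vector $e$ orthogonal to $e_1,\dots,e_r$ has $e'Ge\le t^2$. Then $\|S'e\|^2\le2t^2$, so $\|\Delta Qe\|\le3t$. This is the first claim.

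Similarly, $\|S'e_1\|^2\ge\|S\|^2-2t^2$, so $\|\Delta\hat x\|\ge\|\Delta Q\|-4t$. Lastly, $|\hat s-\|S\||\le t$, so $|\hat s-\|\Delta Q\||\le2t$. ∎

Since $\widehat V\subset V_0$,
$$
\mathrm{Res}(\widehat V)\le\mathrm{Res}(V_0)+2\|\Delta(\mathsf P_{V_0}-\mathsf P_{\widehat V})\|,\qquad\|\Delta\mathsf P_{\widehat V}\|\le\|\Delta\mathsf P_{V_0}\| .
$$
Theorem 2.1 follows from (C.7) and Lemma C.3. ∎

## D Proof of Theorems 2.2–2.3

In both theorems, $A$ is independent of $(\sigma,\widetilde A)$. We may treat it as auxiliary randomness of the estimator.

### D.1 Proof of Theorem 2.2

We combine the $\chi^2$ calculation of JKLM with the overlap argument of Banks et al. (2018).

Put $\epsilon=1/(3\|\theta\|)$ and $v_\sigma=\theta\circ\sigma/\|\theta\|$. Let $\ell_\sigma$ be the likelihood ratio of $\widetilde A$ with respect to the model $\theta\theta'$, and let $\mathbb E_0$ denote expectation under that model. By the Cauchy–Schwarz inequality,
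$$
\mathbb E\|\mathsf P_Vv_\sigma\|^2=\mathbb E_0\big\langle\mathsf P_V,\mathbb E_\sigma[\ell_\sigma v_\sigma v_\sigma']\big\rangle\le\sqrt{k\,\mathcal I},\qquad\mathcal I=\mathbb E_0\big\|\mathbb E_\sigma[\ell_\sigma v_\sigma v_\sigma']\big\|_F^2 .
$$
Let $s$ be the entrywise product of two independent copies of $\sigma$, and put $q=\sum_i\theta_i^2s_i/\|\theta\|^2$. Then
$$
\mathcal I=\mathbb E_s\Big[q^2\prod_{i<j}\Big(1+\frac{\epsilon^2\theta_i\theta_js_is_j}{1-\theta_i\theta_j}\Big)\Big].
$$
The bracket is a polynomial in $s$ with nonnegative coefficients, and every monomial in $s$ has mean $0$ or $1$. So replacing $1/(1-\theta_i\theta_j)$ by $2$ cannot decrease the expectation. The factors remain positive, and $1+x\le e^x$ gives
$$
\mathcal I\le\mathbb E\big[q^2e^{\epsilon^2(\theta's)^2}\big]\le(\mathbb Eq^4)^{1/2}\big(\mathbb Ee^{2\epsilon^2(\theta's)^2}\big)^{1/2}.
$$
Here $\mathbb Eq^4\le3\theta_{\max}^4/\|\theta\|^4$. The standard sub-Gaussian bound gives $\mathbb Ee^{2\epsilon^2(\theta's)^2}\le(1-4\epsilon^2\|\theta\|^2)^{-1/2}=3/\sqrt5$. Thus
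$$
\mathbb E\|\mathsf P_Vv_\sigma\|^2\le C\sqrt k\,\theta_{\max}/\|\theta\|\to0 .
$$
The theorem follows from $\mathrm{Res}(V)=\delta_1\|\mathsf P_V^\perp v_\sigma\|^2$. ∎

### D.2 Proof of Theorem 2.3

We use that the Kullback–Leibler divergence between Bernoulli laws with means $p(1+\mu)$ and $p(1-\mu)$ is at most $Cp\mu^2$, when $p\le1/2$ and $|\mu|\le1/2$.

*Parts (1) and (2).* The sign $\sigma_j$ affects only the pairs that join $j$ to a hub. So the signs are independent given the data. Let $\bar\sigma_j$ be their posterior means. The divergence between the laws for the two values of $\sigma_j$ is at most
$$
Cn_1\cdot\frac{\beta^2}{\sqrt{n_1n_2}}\cdot\frac{b^2}{\beta^4}=C\eta .
$$
Since $\mathbb E|\bar\sigma_j|$ is the total variation distance between these laws, Pinsker's inequality gives $\mathbb E\bar\sigma_j^2\le C\sqrt\eta$.

The posterior mean of $vv'$ has spectral norm at most $(\|\bar\sigma\|^2+1)/n_2$. Hence every estimated unit vector $x$ satisfies
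$$
\mathbb E\langle x,v\rangle^2\le C\sqrt\eta+1/n_2\to0. \tag{D.1}
$$

In part (1), $\delta_1=b$ and $\Delta u=-bv$. By (D.1), the distance from $v$ to the line through $\widehat\Delta u$ is $1-o_P(1)$. So $\|(\widehat\Delta-\Delta)u\|\ge(1-o_P(1))b$.

In part (2), $\delta_1=\sqrt2\,b$ and
$$
-\Delta x=b\langle x,u\rangle(u/\sqrt2+v)+b\langle x,v\rangle u .
$$
By (D.1), $\|\Delta x\|\le(\sqrt{3/2}+o_P(1))b=(\sqrt3/2+o_P(1))\delta_1$.

*Part (3).* Here $\delta_1=b+c_1\beta\le2b$. Fix all the signs except $\sigma_j$. The divergence between the laws for the two values of $\sigma_j$ is at most
$$
C\Big(c_1\frac b\beta\sqrt{n_1/n_2}+c_1^2\Big)\le C(c_1\eta+c_1^2).
$$
The first term comes from the hubs and the second from the ordinary nodes. For small $c_1$ and large $n$, the total variation distance is at most $1/2$. So any estimator of $\sigma_j$ errs with probability at least $1/4$.

Estimate $\sigma_j$ by the sign of $\langle x,u\rangle x_j$, breaking ties arbitrarily. The fraction of errors lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$.

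Let $\xi=y/\|y\|$. Summing over the ordinary nodes $j$, we have on that event
$$
\sin^2\angle(x,y)=\tfrac12\|xx'-\xi\xi'\|_F^2\ge\sum_j\big(\langle x,u\rangle x_j-\langle\xi,u\rangle\xi_j\big)^2\ge\frac{n_2}8\cdot\frac{c_1b\beta}{n_2\delta_1^2}\ge\frac{c_1\beta}{16\,\delta_1}.
$$
Since $\beta\asymp\tau$, the proof is complete. ∎

## E Proof of Theorem 2.4

The two bipartite networks satisfy (2.1)–(2.2) with the stacked vector $(\phi,\psi)$ and the difference
$$
\Delta^\circ=\begin{pmatrix}0&\Delta\\\Delta'&0\end{pmatrix},
$$
which has rank at most $2r$. The only departure from the undirected model is that the pair joining the two copies of a node is unobserved. Appendix C applies with the following changes.

- In Lemma C.1, $d_j$ is still a sum of independent terms, and the mean again omits one diagonal entry.
- The two copies of a node have the same color. So the unobserved pairs do not occur in $Y_a$, and its mean is still $\mathcal UB\mathcal U'$. The bound (C.3) at most doubles.
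- The extra cut by side changes only the constant in the proof of (C.8).
- In Lemma C.3, the unobserved pairs contribute to $\Xi$ a matrix of norm at most $\phi_{\max}\psi_{\max}$.

Now $V_0=V_{0,\rm row}\oplus V_{0,\rm col}$, and (C.7) gives
$$
\|\mathsf P^\perp_{V_{0,\rm row}}\Delta\,\mathsf P^\perp_{V_{0,\rm col}}\|=O_P(\tau). \tag{E.1}
$$
The proof of Lemma C.3 uses the rank only through $\mathrm{rank}(\Delta^\circ Q)\le r$. This holds when $Q$ is a basis for either side, so the lemma applies to each side.

Its first claim shows that replacing $V_{0,\rm row}$ and $V_{0,\rm col}$ by $\widehat V_{\rm row}$ and $\widehat V_{\rm col}$ increases the left side of (E.1) by $O_P(\tau)$. This proves the first assertion. For $r=1$, the resulting norm is at least $\delta_1\sin\angle(\hat u,u_0)\sin\angle(\hat v,v_0)$, which proves the product bound.

For $r=1$, (E.1) also says that the distances from $u_0$ to $V_{0,\rm row}$ and from $v_0$ to $V_{0,\rm col}$ have product $O_P(\tau/\delta_1)$. The smaller distance therefore has square $O_P(\tau/\delta_1)$, and
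$$
\max\big\{\|\Delta'\mathsf P_{V_{0,\rm row}}\|,\ \|\Delta\mathsf P_{V_{0,\rm col}}\|\big\}\ge\delta_1-O_P(\tau).
$$
By the last two claims of Lemma C.3, the selected side has $\delta_1|\cos\angle|\ge\delta_1-O_P(\tau)$. Its squared sine is thus $O_P(\tau/\delta_1)$. ∎
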